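\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\newcommand{\Rs}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Bl}{\mathbb{B}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Sample Complexity of Stochastic Equilibrium Seeking under Quasinonexpansiveness: Tight Bounds via Hidden Brouwer Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convergence proofs for stochastic Nash equilibrium seeking often use only that the iteration operator is quasinonexpansive. We determine how many samples are needed under this property. We consider Lipschitz operators on $\Rs^d$ that have a zero in a known ball and either are restricted cocoercive, which is the residual form of quasinonexpansiveness, or satisfy the weaker Minty condition. The operator is observed through unbiased samples of bounded variance. For a fixed Lipschitz constant, radius and noise level, reaching residual $\eps$ with fresh samples takes $\Theta(\eps^{-4})$ samples once $d$ exceeds a constant multiple of $\log(1/\eps)$, whereas nearly $\eps^{-2}$ samples are known to suffice for nonexpansive maps. The lower bound holds for all randomized algorithms and for additive Gaussian noise. It survives the reuse of samples unless the number of evaluations is exponential in $d$. In every fixed dimension $d\ge5$, the fresh-sample complexity is $\eps^{-4+4/(d-1)}$ up to logarithmic factors. This rate is attained by a new scheme that combines ellipsoid cuts with a discrete Brouwer search. We also show that, for restricted cocoercive operators, errors of order $\eps^2$ are the largest that can be tolerated without exponentially many evaluations. Finally, the high-dimensional lower bound is transferred to unconstrained two-player games whose costs are strongly convex quadratics in each player's own decision.
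\end{abstract}

\section{Introduction}

In a stochastic Nash equilibrium problem, each player minimizes an expected cost that can be accessed only through samples. Distributed algorithms usually recast the equilibrium as a zero or a fixed point of an operator. When the players do not see all decisions, this operator also acts on their estimates of one another. It is then typically monotone only with respect to its solutions, and not between arbitrary pairs of points \cite{pavel,franci}. The associated iteration is quasinonexpansive: it never moves away from a solution, but it may separate two other points. The same one-point structure appears in variationally stable games \cite{mertikopoulos} and in variational inequalities under the Minty condition \cite{iusem,diakonikolas}.

Huang and Hu \cite{huanghu} show that this structure suffices for almost sure convergence. Their augmented best-response scheme is an inexact Krasnoselskii--Mann iteration, and their convergence theorem applies to any continuous quasinonexpansive operator \cite[Thm.~2, Rem.~2]{huanghu}. They leave open what rate is available under quasinonexpansiveness alone, and whether a better inexact solver could manage with fewer observations. We study these questions for the whole operator class and over all algorithms.

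The known bounds leave a quadratic gap. For monotone Lipschitz operators and nonexpansive maps, the $O(\eps^{-4})$ sample bound of the basic stochastic iteration \cite{bravo} has been improved to $\tilde O(\eps^{-2})$ \cite{chenluo,yang,leekim}, which is nearly optimal \cite{foster}. Under one-point conditions, the standard guarantee has order $\eps^{-4}$ \cite{iusem,diakonikolas,alacaoglu}. To our knowledge, the only lower bound for these classes is the one of order $\eps^{-2}$, up to a logarithm, inherited from convex minimization \cite{foster}. An $\eps^{-4}$ lower bound is known for general nonconvex minimization \cite{arjevani}, but it imposes no Minty condition and needs dimension polynomial in $1/\eps$. In that setting, reusing smooth samples lowers the complexity to $\eps^{-3}$ \cite{fang}. Moreover, with exact evaluations, ellipsoid methods solve one-point problems at a cost polynomial in $d$ and $\log(1/\eps)$ \cite{sikorski,anagnostides}. One might therefore expect variance reduction, or a moderate dimension, to bring the sample complexity down to about $\eps^{-2}$.

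We show that neither does. Our contributions concern Lipschitz operators on $\Rs^d$ with a solution in a known ball, and are as follows. First, order $\eps^{-4}$ samples are necessary for restricted cocoercive operators unless exponentially many evaluations in $d$ are made (Theorem~\ref{thm:high}). This holds for additive Gaussian noise, even when samples may be reused. Dimension $O(\log(1/\eps))$ is thus enough to make the standard rate optimal. Second, we identify the largest evaluation error that an efficient method for this class can tolerate, up to a constant factor (Theorem~\ref{thm:bias}). Third, for fresh samples of bounded variance, we find the exact exponent $4-4/(d-1)$ in each fixed dimension $d\ge5$ (Theorems~\ref{thm:low} and~\ref{thm:up}). The upper bound needs only the Minty condition.

All of these results come from one observation. An arbitrary Brouwer fixed-point problem can be placed inside a quasinonexpansive operator by adding a very weak drift. An algorithm must then either solve the Brouwer problem or measure the drift. This embedding and the matching algorithm are the new ingredients. Hard Brouwer instances built from hidden paths are due to Hirsch, Papadimitriou and Vavasis \cite{hpv}, and their Euclidean version to Rubinstein \cite{rubinstein}; we give a short variant of that construction. The bounds for discrete Brouwer problems are those of \cite{chendeng,chenteng}, and shallow ellipsoid cuts are classical \cite{gls}. It is also known that small errors in function values can make convex minimization intractable \cite{singer,risteski}.

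Sec.~\ref{sec:form} states the model. Sec.~\ref{sec:high} presents the embedding and the high-dimensional bounds, and Sec.~\ref{sec:fixed} treats fixed dimension. Sec.~\ref{sec:case} applies the results to fixed-point iterations and to games. Sec.~\ref{sec:concl} concludes, and the main proofs are in the Appendix.

\textit{Basic Notations:} The norm $\norm{\cdot}$ is Euclidean, $\Bl$ is the closed unit ball, and $\Pi$ is the projection onto $\Bl$. We write $[y;u]$ for a stacked vector, $e_i$ for a coordinate vector, and $[t]_+=\max\{t,0\}$. The symbol $\tilde O$ hides logarithmic factors.

\section{Problem Formulation}\label{sec:form}

\subsection{Operators and Residuals}

Let $F:\Rs^d\to\Rs^d$. It may be the pseudogradient of a game, or the residual $I-Q$ of an iteration operator $Q$. Given $\eps>0$, we seek a point $x$ with $\norm{F(x)}\le\eps$.

\begin{assumption}\label{as:lip}
(Regularity) $F$ is $L$-Lipschitz.
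\end{assumption}

\begin{assumption}\label{as:minty}
(Minty Condition) $F$ has a zero $x^*$ with $\norm{x^*}\le D$ such that $\ip{F(x)}{x-x^*}\ge0$ for all $x$.
\end{assumption}

\begin{assumption}\label{as:coco}
(Restricted Cocoercivity) $F$ has a zero of norm at most $D$, and every zero $x^*$ satisfies
\begin{equation}\label{eq:coco}
\ip{F(x)}{x-x^*}\ge\norm{F(x)}^2/L\quad\text{for all }x.
\end{equation}
\end{assumption}

Assumption~\ref{as:coco} implies Assumption~\ref{as:minty}. Expanding a square shows that \eqref{eq:coco} holds exactly when $Q=I-2F/L$ is quasinonexpansive, that is, $\norm{Qx-x^*}\le\norm{x-x^*}$ for all $x$ and all fixed points $x^*$. We prove every lower bound under the stronger of the two assumptions.

\subsection{Sampling Model and Benchmarks}

\begin{assumption}\label{as:noise}
(Samples) The scenarios $\xi_1,\xi_2,\dots$ are i.i.d. For each $x$, we have $\Ex[F(x,\xi)]=F(x)$ and $\Ex\norm{F(x,\xi)-F(x)}^2\le\sigma^2$.
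\end{assumption}

An algorithm knows $d,L,D,\sigma,\eps$ and may be randomized and adaptive. An \emph{evaluation} returns $F(x,\xi_i)$ for a point $x$ and an index $i$ of its choice. A \emph{fresh-sample} algorithm uses a new scenario in every evaluation. An algorithm \emph{solves} an instance if its output satisfies $\norm{F(x)}\le\eps$ with probability at least $2/3$. Budgets of scenarios and evaluations are worst-case budgets.

Replacing $F(x,\xi)$ by $aF(bx,\xi)$ with $a,b>0$ shows that, apart from $d$, only the ratios
\begin{equation}
R:=LD/\eps,\qquad S:=\sigma^2/\eps^2
\end{equation}
matter. Throughout, $R\ge2$ and $S\ge1$.

\begin{definition}
$N_{\mathrm M}(d,R,S)$ is the least number of evaluations with which a fresh-sample algorithm solves every instance satisfying Assumptions~\ref{as:lip}, \ref{as:minty} and~\ref{as:noise}. $N_{\mathrm C}(d,R,S)$ is defined likewise with Assumption~\ref{as:coco} in place of Assumption~\ref{as:minty}.
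\end{definition}

Clearly $N_{\mathrm C}\le N_{\mathrm M}$. The following benchmarks are standard; see \cite{iusem,diakonikolas} for (i) and \cite{sikorski,anagnostides} for the method in (ii).

\begin{proposition}\label{prop:bench}
Let Assumptions~\ref{as:lip} and~\ref{as:minty} hold.

(i) $N_{\mathrm M}=O(SR^2)$, uniformly in $d$.

(ii) Under Assumption~\ref{as:coco}, $O(d^2\log R)$ exact evaluations of $F$ suffice.

(iii) If Assumption~\ref{as:noise} holds with $F(x,\xi)=F(x)+\xi$, then $\lceil48S\rceil$ scenarios suffice when the number of evaluations is unrestricted.
\end{proposition}
\begin{proof}
See Appendix~\ref{ap:bench}.
\end{proof}

\section{Lower Bounds from Hidden Brouwer Problems}\label{sec:high}

\subsection{Planting a Solution}

We start from fields that have no useful monotonicity.

\begin{definition}
Let $K,\ell\ge1$. A field $g:\Rs^m\to\Rs^m$ is \emph{$(K,\ell)$-admissible} if it is $\ell$-Lipschitz and satisfies $\norm{g(u)}\le1$ and $\ip{g(u)}{u}\ge-K$ for all $u$. A family of fields is \emph{$q$-hard at tolerance $\eps_0$} if no randomized algorithm with at most $q$ exact evaluations finds, for every $g$ in the family and with probability at least $1/4$, a point with $\norm{g(u)}\le\eps_0$.
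\end{definition}

We add variables $y\in\Rs^k$ and a hidden location $z\in\Rs^k$. Fix $r\in[2K,\infty]$, write $w=y-z$, and set
\begin{align}
b(w)&:=\frac{2Kw}{\min\{r,\max\{K,\norm w\}\}^2},\nonumber\\
\varphi(w)&:=\min\{1,[\norm w/K-1]_+\},\nonumber\\
F_z(y,u)&:=\big[\,b(w);\ \varphi(w)g(u)+(1-\varphi(w))\Pi(u)\,\big].\label{eq:plant}
\end{align}

\begin{lemma}\label{le:plant}
If $g$ is $(K,\ell)$-admissible, then $[z;0]$ is the only zero of $F_z$. Moreover, $F_z$ satisfies Assumptions~\ref{as:lip} and~\ref{as:coco} with $L=\ell+4$ and any $D\ge\norm z$.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:plant}.
\end{proof}

The drift $b$ acts over a long distance. When $\norm w$ has order $D$, a drift of size about $K/D$ contributes at least $2K$ to the left side of \eqref{eq:coco}, which outweighs any violation caused by $g$. At the same points, the $u$-component of $F_z$ is exactly $g$. An algorithm that cannot detect the drift therefore faces $g$ alone.

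\subsection{The Optimal Rate in High Dimension}

\begin{lemma}\label{le:path}
There are absolute constants $\ell_0,m_0,c_0>0$ such that, for every $m\ge m_0$, some family of $(1,\ell_0)$-admissible fields on $\Rs^m$ is $e^{c_0m}$-hard at tolerance $1/100$.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:path}.
\end{proof}

\begin{theorem}\label{thm:high}
There are absolute constants $c,C,d_0,R_0>0$ with the following property. Let $d\ge d_0$ and $R\ge R_0$, and let $F(x,\xi)=F(x)+\xi$ with $\xi\sim\mathcal N(0,\sigma^2I/d)$. An algorithm that solves every such instance satisfying Assumptions~\ref{as:lip} and~\ref{as:coco} needs more than $cSR^2$ scenarios or more than $e^{cd}$ evaluations. In particular, if also $d\ge C\log(SR)$, both $N_{\mathrm C}$ and $N_{\mathrm M}$ have order
\begin{equation}
SR^2=\sigma^2L^2D^2/\eps^4 .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:high}.
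\end{proof}

\begin{remark}
In Theorem~\ref{thm:high}, every sampled operator is $L$-Lipschitz and may be evaluated at many points. The bound therefore covers variance reduction and sample average approximation. By Proposition~\ref{prop:bench}(iii), $O(S)$ scenarios already contain enough information. The extra factor $R^2$ is the price of extracting it with a subexponential number of evaluations.
\end{remark}

The analysis in \cite{huanghu} uses only the size of the error made by the inner solver. The next result gives the exact order of accuracy that such an analysis requires.

\begin{theorem}\label{thm:bias}
Consider operators satisfying Assumptions~\ref{as:lip} and~\ref{as:coco}. Suppose that each evaluation returns a vector $\hat F(x)$ with $\norm{\hat F(x)-F(x)}\le\delta$.

(i) If $\delta\le\eps^2/(16LD)$, the iteration $x\leftarrow x-\hat F(x)/L$ from the origin finds a point with $\norm{F(x)}\le\eps$ within $16R^2+1$ evaluations.

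(ii) There are absolute constants $c,C,d_0,R_0>0$ such that, if $d\ge d_0$, $R\ge R_0$ and $\delta\ge C\eps^2/(LD)$, every algorithm solving all instances needs more than $e^{cd}$ evaluations. This holds even if $\hat F-F$ is a constant vector.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:high}.
\end{proof}

\section{The Exact Exponent in Fixed Dimension}\label{sec:fixed}

We now fix $d\ge5$ and write
\begin{equation}
\kappa:=2-\frac4{d-1}\in[1,2).
\end{equation}
Constants in this section may depend on $d$.

\subsection{A Lower Bound}

A \emph{Brouwer labeling} is a map $f$ from the grid $\{0,\dots,H-1\}^m$ to $\{0,\pm e_1,\dots,\pm e_m\}$ with two properties. First, $a+f(a)$ lies in the grid for every grid point $a$. Second, no two points at $\ell_\infty$-distance one have opposite nonzero labels. Every such labeling has a zero. We use the following published bounds.

\begin{fact}\label{fact:grid}
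Fix $m\ge2$.

(i) \cite{chendeng} A deterministic algorithm finds a zero of any Brouwer labeling with $O(H^{m-1})$ queries.

(ii) \cite{chenteng} For all sufficiently large $H$, a randomized algorithm that always finds a zero makes $\Omega(H^{m-1})$ queries in expectation on some labeling.
\end{fact}

\begin{lemma}\label{le:grid}
For each $m\ge2$ there is $c_m>0$ such that, for all sufficiently large $H$, some family of $(\sqrt mH,\,1+2\sqrt m)$-admissible fields on $\Rs^m$ is $c_mH^{m-1}$-hard at tolerance $1/(2\sqrt m)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:low}.
\end{proof}

Take $k=2$ and $m=d-2$ in \eqref{eq:plant}. Solving the hidden Brouwer problem then costs about $SK^{d-3}$ samples, and measuring the drift costs about $SR^2/K^2$. The two costs agree at $K=R^{2/(d-1)}$.

\begin{theorem}\label{thm:low}
For each $d\ge5$ there are $c_d,R_d>0$ such that, for all $R\ge R_d$ and $S\ge1$,
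\begin{equation}
N_{\mathrm C}(d,R,S)\ge c_d\,SR^\kappa/\log R .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:low}.
\end{proof}

\subsection{Construction of a Matching Scheme}

Rescale so that $L=\eps=1$ and $D=R$. An \emph{estimate of accuracy} $\delta\le1$ at $x$ is a vector within distance $\delta$ of $F(x)$, and we assign it the cost $\delta^{-2}$. A point \emph{passes the test} if an estimate of accuracy $1/4$ has norm at most $3/4$. A point with $\norm{F(x)}\le1/2$ always passes, and a point that passes has $\norm{F(x)}\le1$.

The scheme maintains an ellipsoid $c+A\Bl$ containing $x^*$. Here $A$ is symmetric positive definite, with eigenvalues $a_1\ge\dots\ge a_d$. Given a threshold $K$, let $U$ be the span of the eigenvectors with eigenvalue above $K$. Let $w_1,\dots,w_m$ be orthonormal eigenvectors spanning $U^\perp$, the thin directions. A cut along a thin direction would need very high accuracy. We instead use a Brouwer search to find a point where the thin components of $F$ are small or harmless, and cut only along $U$.

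\textit{Thin search.} Put $\eta:=1/(256d^2)$. Consider the points $x=c+\sum_iu_iw_i$, where each $u_i$ takes $\lceil4K\sqrt d/\eta\rceil+1$ equally spaced values in $[-2K,2K]$, endpoints included. To label a point, obtain and store an estimate of accuracy $\eta/2$, and let $\hat F_i$ be its component along $w_i$. Take the first $i$ such that $|\hat F_i|>\eta$ and the step $-\operatorname{sign}(\hat F_i)e_i$ stays in the grid. That step is the label; if there is no such $i$, the label is zero. The thin search returns a point with label zero. It uses Fact~\ref{fact:grid}(i) when $m\ge2$, and exhaustive search when $m\le1$.

\textit{Cut.} Given $v\ne0$, let $s=Av/\norm{Av}$ and update
\begin{equation}\label{eq:cut}
c\leftarrow c-\tau As,\qquad A\leftarrow(AM^2A)^{1/2},
\end{equation}
where $\tau:=1/(2d+2)$, $\beta^2:=(d^2-\frac14)/(d^2-1)$, and
\[
M:=(1-\tau)ss^T+\beta(I-ss^T).
\]

\begin{algorithm}[t]
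\caption{$\textsc{Search}(x_0,R)$}\label{alg}
\If{$R\le64$}{
test a $\frac12$-net of $x_0+R\Bl$; return a point that passes, or fail\;}
$K\leftarrow R^{2/(d-1)}$, $c\leftarrow x_0$, $A\leftarrow RI$\;
\While{$a_1\ge2dR$ or $a_2>K$}{
\eIf{$a_1\ge2dR$}{
let $v$ be a unit eigenvector for $a_1$ with $\ip{v}{x_0-c}\le0$\;}{
obtain $x$ from the thin search; return $x$ if it passes the test\;
obtain an estimate of $F(x)$ of accuracy $\eta K/(2R)$ and let $v$ be its projection onto $U$; fail if $v=0$\;}
apply the cut \eqref{eq:cut}\;}
cover $c+A\Bl$ by $O(R/K)$ balls of radius $2K$ centered on its longest axis\;
call $\textsc{Search}(x',2K)$ for each center $x'$; return the first point found, or fail\;
\end{algorithm}

Algorithm~\ref{alg} stops cutting when at most one long axis remains. At that stage a thin search would be too expensive, so it scans along the remaining axis instead.

\begin{theorem}\label{thm:up}
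For each $d\ge5$ there is $C_d$ such that, for all $R\ge3$ and $S\ge1$,
\begin{equation}
N_{\mathrm M}(d,R,S)\le C_d\,SR^\kappa(\log R)^{C_d}.
\end{equation}
The bound is attained by $\textsc{Search}(0,R)$ with median-of-means estimates.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:up}.
\end{proof}

For fixed $L,D,\sigma$, Theorems~\ref{thm:low} and~\ref{thm:up} show that $N_{\mathrm C}$ and $N_{\mathrm M}$ both equal $\eps^{-4+4/(d-1)}$ up to logarithmic factors.

\section{Case Studies}\label{sec:case}

\subsection{Stochastic Fixed-Point Iterations}

\begin{corollary}\label{cor:fix}
Fix $\Lambda>1$ and $D,\sigma>0$. Consider $\Lambda$-Lipschitz quasinonexpansive maps $Q$ on $\Rs^d$ with a fixed point of norm at most $D$, observed through unbiased fresh samples of variance at most $\sigma^2$. As $\eps\to0$, the minimax number of samples needed to reach $\norm{x-Qx}\le\eps$ with probability $2/3$ is

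(i) $\Theta(\eps^{-4})$ if $d\ge C\log(1/\eps)$, for a suitable constant $C$;

(ii) $\eps^{-4+4/(d-1)}$, up to logarithmic factors, for fixed $d\ge5$.
\end{corollary}
\begin{proof}
For such $Q$, the operator $I-Q$ satisfies Assumptions~\ref{as:lip} and~\ref{as:coco} with $L=1+\Lambda$. This gives the upper bounds. Conversely, if $F$ satisfies these assumptions with $L=\min\{1,\Lambda-1\}$, then $I-F$ is $\Lambda$-Lipschitz and quasinonexpansive. This gives the lower bounds.
\end{proof}

For $\Lambda=1$, the complexity is $\tilde O(\eps^{-2})$ in every dimension \cite{yang}. The exponent therefore jumps as soon as any expansion between non-solutions is allowed.

\begin{remark}
These bounds concern the operator class. The games in \cite{huanghu} carry additional monotonicity, and we do not claim that they are hard. What follows is that a dimension-free rate faster than $\eps^{-4}$ cannot be derived from quasinonexpansiveness, Lipschitz continuity and unbiased sampling alone.
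\end{remark}

\subsection{A Two-Player Game with Explicit Best Responses}

Let $F$ and $\xi$ be as in Theorem~\ref{thm:high}. Two players choose $x_1,x_2\in\Rs^d$ and have the scenario costs
\begin{equation}\label{eq:game}
J_i(x_i;x_{-i},\xi)=L\norm{x_i-x_{-i}}^2+\ip{F(x_{-i})+\xi}{x_i}.
\end{equation}
One evaluation reveals the entire function $J_i(\cdot\,;x_{-i},\xi)$. It therefore yields every sampled best response to $x_{-i}$, with any augmentation.

\begin{corollary}
The pseudogradient of \eqref{eq:game} is $5L$-Lipschitz and satisfies \eqref{eq:coco} with constant $16L$. Let $d\ge d_0$ and $0<5\sqrt{L\gamma}\le\min\{\sigma,LD/R_0\}$. Suppose that an algorithm finds, in every such game and with probability at least $2/3$, a profile at which neither player can gain more than $\gamma$. Then it needs $\Omega(\sigma^2D^2/\gamma^2)$ scenarios or $e^{\Omega(d)}$ evaluations.
\end{corollary}
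\begin{proof}
The pseudogradient $G$ has components $G_i=2L(x_i-x_{-i})+F(x_{-i})$, so it is $5L$-Lipschitz. Put $\Delta=x_1-x_2$. For a zero $x^*$ of $F$,
\begin{align*}
\sum_i\ip{G_i}{x_i-x^*}
&=2L\norm\Delta^2-\ip{F(x_1)-F(x_2)}{\Delta}\\
&\quad+\sum_i\ip{F(x_i)}{x_i-x^*}\\
&\ge L\norm\Delta^2+\frac1L\sum_i\norm{F(x_i)}^2\ge\frac{\norm G^2}{16L}.
\end{align*}
Hence the zeros of $G$ are exactly the pairs $[x^*;x^*]$, and \eqref{eq:coco} holds.

Player $i$ can gain exactly $\norm{G_i}^2/(4L)$. If both gains are at most $\gamma$, then $3L\norm\Delta\le\norm{G_1-G_2}\le4\sqrt{L\gamma}$. Thus $\norm{F(x_2)}\le\norm{G_1}+2L\norm\Delta\le5\sqrt{L\gamma}$. Apply Theorem~\ref{thm:high} with $\eps=5\sqrt{L\gamma}$.
\end{proof}

For a monotone Lipschitz game with the same curvature in each player's own decision, the residual bound of \cite{chenluo} gives $\tilde O(1/\gamma)$ samples.

\section{Conclusion and Future Directions}\label{sec:concl}

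For unconstrained Lipschitz problems under restricted cocoercivity or the Minty condition, the standard $\eps^{-4}$ sample bound is optimal from logarithmic dimension onward. Reusing samples does not improve it without exponentially many evaluations. In fixed dimension $d\ge5$, the optimal fresh-sample exponent is $4-4/(d-1)$.

Several questions remain. We have not determined the exponent for $d\le4$, or the power of the logarithm in fixed dimension. The lower bound in Theorem~\ref{thm:low} uses fresh samples with non-Gaussian noise, and its Gaussian counterpart is not settled here. It would also be useful to find structure, weaker than monotonicity and present in partial-decision reformulations, that excludes the embedding \eqref{eq:plant}.

\appendices
\section*{Appendix}
\renewcommand{\thesubsection}{\Alph{subsection}}
\setcounter{subsection}{0}

\subsection{Proof of Proposition~\ref{prop:bench}}\label{ap:bench}

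(i) Starting at the origin, iterate
\[
y=x-\frac{g}{2L},\qquad x^+=x-\frac{g'}{4L}.
\]
Here $g=F(x)+\zeta$ and $g'=F(y)+\zeta'$ are means of $\lceil24S\rceil$ fresh samples, so each has variance at most $s^2:=\eps^2/24$. Since $\norm{F(y)-g}\le\norm g/2+\norm\zeta$,
\begin{align*}
2\ip{F(y)}{g}&=\norm{F(y)}^2+\norm g^2-\norm{F(y)-g}^2\\
&\ge\norm{F(y)}^2-\tfrac43\norm\zeta^2 .
\end{align*}
The Minty condition at $y$ gives $\ip{F(y)}{x-x^*}\ge\ip{F(y)}{g}/(2L)$. Therefore
\[
\Ex\norm{x^+-x^*}^2\le\Ex\norm{x-x^*}^2-\frac{\Ex\norm{F(y)}^2-\frac{11}3s^2}{16L^2}.
\]
After $\lceil96R^2\rceil$ iterations, a uniformly chosen iterate $y$ has $\Ex\norm{F(y)}^2\le\eps^2/3$. Markov's inequality completes the proof.

(ii) If $\norm{F(x)}>\eps$, then \eqref{eq:coco} shows that the half-space $\{x':\ip{F(x)}{x'-x}\le0\}$ contains $x^*+(\eps/L)\Bl$. The central-cut ellipsoid method, started from $(D+\eps/L)\Bl$, can make only $O(d^2\log R)$ such cuts \cite{gls}.

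(iii) The mean noise of $\lceil48S\rceil$ scenarios has norm at most $\eps/4$ with probability at least $2/3$. Minimize the norm of the sample average over an $\eps/(2L)$-net of $D\Bl$. On that event, the minimizer has residual at most $\eps/2+2(\eps/4)$.\hfill$\square$

\subsection{Proof of Lemma~\ref{le:plant}}\label{ap:plant}

The map $b$ vanishes only at $w=0$, where the second component of $F_z$ is $\Pi(u)$. Hence $[z;0]$ is the only zero.

The map $b$ is continuous. Its Jacobian has norm at most $2/K\le2$ in each of its three regions. The second component has norm at most one. It is $\ell$-Lipschitz in $u$ and $2$-Lipschitz in $w$. Thus $F_z$ is $(\ell+4)$-Lipschitz.

Let $P:=\ip{F_z(y,u)}{[w;u]}$. If $\norm w\le K$, then $F_z=[2w/K;\Pi(u)]$. Since $\ip{\Pi(u)}{u}\ge\norm{\Pi(u)}^2$, we get $P\ge\norm{F_z}^2/2$.

If $\norm w\ge K$, put $X:=\ip{b(w)}{w}$. Then $X\ge2K\ge2$ and $\norm{b(w)}^2\le2X$. Admissibility gives $P\ge X-K\ge X/2$, while $\norm{F_z}^2\le2X+1\le5X/2$. So $P\ge\norm{F_z}^2/5$. As $\ell+4\ge5$, \eqref{eq:coco} follows.\hfill$\square$

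\subsection{Proof of Lemma~\ref{le:path}}\label{ap:path}

\textit{Construction.} Call unit vectors $v_1,\dots,v_M\in\Rs^m$ \emph{separated} if $|\ip{v_i}{v_j}|\le1/100$ for $i\ne j$. Given such vectors, set $v_0=0$. Let $\gamma$ be the piecewise linear path with $\gamma(j)=v_j$, extended constantly outside $[0,M]$. Write $\Gamma_j$ for the segment $[v_j,v_{j+1}]$, and $\rho(u)$ for the distance from $u$ to the path. For $j\ge1$, points of $\Gamma_j$ have squared norm at least $0.495$.

Put $h=1/50$ and define
\[
\omega_0(u)=[\tfrac12-\norm u]_+,\qquad \omega_j(u)=[\ip{u}{v_j}-\tfrac15]_+\ \ (j\ge1).
\]
Suppose that $u$ is at distance less than $4h=0.08$ from $\Gamma_j$. For $i\notin\{0,j,j+1\}$ we have $\ip{u}{v_i}\le0.09$, so $\omega_i=0$. If $j\ge1$, then $\norm u>1/2$, so $\omega_0=0$, and
\[
\omega_j+\omega_{j+1}\ge0.99-0.16-0.4=0.43.
\]
If $j=0$, then $\omega_0+\omega_1\ge0.3-0.16=0.14$. Consequently,
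\[
t(u):=\frac{\sum_ii\,\omega_i(u)}{\sum_i\omega_i(u)}=j+\frac{\omega_{j+1}}{\omega_j+\omega_{j+1}}\in[j,j+1].
\]
This function is locally Lipschitz on $\{\rho<4h\}$, with an absolute constant.

Let $\lambda$ equal $2$ on $[0,h]$ and $-2$ on $[2h,\infty)$. Let $\psi$ equal $1$ on $[0,2h]$ and $0$ on $[3h,\infty)$. Both are linear in between. Define
\[
\Psi(u):=\psi(\rho(u))\,\gamma\big(t(u)+\lambda(\rho(u))\big)
\]
when $\rho(u)<4h$, and $\Psi(u):=0$ otherwise. Then $\norm{\Psi(u)}\le1$. The map $\Psi$ is locally Lipschitz on $\Rs^m$ with an absolute constant, hence globally Lipschitz. Set $g(u):=\Pi(u-\Psi(u))$. Since $\ip{u-\Psi(u)}{u}\ge-1/4$, the field $g$ is $(1,\ell_0)$-admissible for an absolute $\ell_0$.

\textit{Location of approximate zeros.} If $\norm u\le2$, let $\pi(u)$ be the largest $j\ge1$ with $\ip{u}{v_j}>1/5$. Set $\pi(u)=0$ if there is no such $j$ or if $\norm u>2$. By the estimates above, a point at distance less than $4h$ from $\Gamma_j$ has $\pi(u)\ge j$. We claim that
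\begin{equation}\label{eq:nozero}
\pi(u)\le M-3\quad\Longrightarrow\quad\norm{g(u)}\ge h .
\end{equation}
If $\rho(u)\ge3h$ or $h\le\rho(u)\le2h$, then $\Psi(u)$ lies on the path, so $\norm{u-\Psi(u)}\ge h$. In the other cases, let $p\in\Gamma_j$ be a nearest point of the path. Note that $j\le M-3$.

If $\rho(u)<h$, then $\Psi(u)\in\Gamma_{j+2}$. Hence $\norm{p-\Psi(u)}^2\ge0.495-0.02$, and $\norm{u-\Psi(u)}>0.6$.

If $2h<\rho(u)<3h$ and $j\le1$, then $\Psi(u)=0$ lies on the path. If instead $j\ge2$, then $\Psi(u)$ is a point of $\Gamma_{j-2}$ times a scalar in $[0,1]$. Again $\norm{p-\Psi(u)}^2\ge0.495-0.02$, and $\norm{u-\Psi(u)}>0.6$. This proves \eqref{eq:nozero}.

We also need locality. If $\pi(u)\le j\le M-3$, then all segments after $\Gamma_j$ are at distance at least $4h$ from $u$. The path is also evaluated only at parameters up to $j+3$. Therefore $g(u)$ equals the value of the field built from $v_1,\dots,v_{j+3}$ alone.

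\textit{Hardness.} Let $M=\lfloor e^{m/50000}\rfloor$ and $q=\lfloor M/3\rfloor-1$. Draw the $v_j$ independently and uniformly from the unit sphere. For a unit vector $a$ and $s>0$, the spherical cap bound gives $\Pb(\ip{a}{v_j}\ge s)\le e^{-ms^2/2}$. So the vectors fail to be separated with probability at most $M^2e^{-m/20000}=o(1)$.

Take an algorithm with $q$ evaluations. In an auxiliary run, answer its $i$-th query with the field built from $v_1,\dots,v_{3i}$, or with zero if these are not separated. Regard the output as query $q+1$. Then query $u_i$ is independent of the vectors $v_j$ with $j>3(i-1)$. Except with probability $(q+1)Me^{-m/200}=o(1)$, we therefore have $\pi(u_i)\le3(i-1)$ for all $i$.

On this event, and for separated vectors, locality shows that the auxiliary run is the true run. By \eqref{eq:nozero}, its output has $\norm g\ge1/50$. Thus the success probability, averaged over separated vectors, is $o(1)$ uniformly over algorithms. The lemma follows with $c_0=10^{-5}$.\hfill$\square$

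\subsection{Proofs of Theorems~\ref{thm:high} and~\ref{thm:bias}}\label{ap:high}

\textit{Theorem~\ref{thm:high}.} Let $k=\lfloor d/2\rfloor$ and $m=d-k$. Rescale so that $L=\ell_0+4$ and $\eps=1/100$. For a large enough absolute $R_0$, we have $D\ge16$. Take $g$ from Lemma~\ref{le:path}, and use \eqref{eq:plant} with $K=1$ and $r=D/8$. With $\mu:=128/D^2$,
\begin{equation}\label{eq:far}
F_z(y,u)=[\mu(y-z);\,g(u)]\quad\text{if }\norm{y-z}\ge r .
\end{equation}

Suppose that an algorithm solves all instances with $q$ evaluations and
\[
n\le\sigma^2D^2/128^2
\]
scenarios. This bound on $n$ is an absolute multiple of $SR^2$. Draw $z\sim\mathcal N(0,\frac{D^2}{4k}I)$, and split $\xi_i=[\xi_i^y;\xi_i^u]$. Define an auxiliary run in which evaluating scenario $i$ at $[y;u]$ always returns
\[
[\mu y+\zeta_i;\ g(u)+\xi_i^u],\qquad\zeta_i:=\xi_i^y-\mu z .
\]
This run can be simulated with $q$ evaluations of $g$. Its queries and output are determined by $g$, the algorithm's random seed, and the pairs $(\zeta_i,\xi_i^u)$.

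Conditionally on these data, $z$ is Gaussian with covariance $\nu I$, where
\[
\frac1\nu=\frac{4k}{D^2}+\frac{n\mu^2d}{\sigma^2}\le\frac{4k+d}{D^2}\le\frac{8k}{D^2}.
\]
An isotropic Gaussian gives the most mass to a ball of given radius when the ball is centered at its mean. So, for each query or output $[y;u]$,
\[
\Pb(\norm{y-z}<r)\le\Pb(\chi_k^2\le k/8)\le e^{-k/2}.
\]
Similarly, $\Pb(\norm z>D)=\Pb(\chi^2_k>4k)\le e^{-k/2}$. Both estimates follow from the Chernoff bound $(se^{1-s})^{k/2}$, with $s=1/8$ and $s=4$.

If $\norm z\le D$, then $F_z$ is a valid instance by Lemma~\ref{le:plant}. If all queries and the output of the auxiliary run satisfy $\norm{y-z}\ge r$, then by \eqref{eq:far} it coincides with the true run. In that case, success implies $\norm{g(u)}\le1/100$ at the output. Hence, for every $g$ in the family, the auxiliary run finds such a point with probability at least
\[
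2/3-(q+2)e^{-k/2}.
\]
For $q\le e^{cd}$, with $c$ small and $d$ large, this contradicts Lemma~\ref{le:path}.

A fresh-sample algorithm uses as many scenarios as evaluations. The last assertion of the theorem therefore follows from Proposition~\ref{prop:bench}(i).

\textit{Theorem~\ref{thm:bias}(i).} Stop when $\norm{\hat F(x)}\le3\eps/4$. Since $\delta\le\eps/16$, the residual is then at most $\eps$. Before stopping, $\norm{F(x)}>\eps/2$. If $\norm{x-x^*}\le D$, then \eqref{eq:coco} gives
\begin{align*}
\norm{x^+-x^*}&\le\Big(\norm{x-x^*}^2-\frac{\eps^2}{4L^2}\Big)^{1/2}+\frac\delta L\\
&\le\norm{x-x^*}-\frac{\eps^2}{8L^2D}+\frac{\eps^2}{16L^2D}.
\end{align*}
The distance falls by at least $D/(16R^2)$ per step, so there are at most $16R^2$ steps.

\textit{Theorem~\ref{thm:bias}(ii).} Use the instances and the distribution of $z$ above, with $\hat F=F_z+[\mu z;0]$. For $\norm z\le D$, the error is at most $128/D$, an absolute multiple of $\eps^2/(LD)$ in these units. Let the auxiliary run return $[\mu y;g(u)]$. It is independent of $z$, and it agrees with $\hat F$ whenever $\norm{y-z}\ge r$. The preceding argument applies with $n=0$.\hfill$\square$

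\subsection{Proofs of Lemma~\ref{le:grid} and Theorem~\ref{thm:low}}\label{ap:low}

\textit{Lemma~\ref{le:grid}.} Let $f$ be a Brouwer labeling. Let $\bar f$ be its multilinear interpolation on the box $[0,H-1]^m$, and $P$ the projection onto this box. Define
\[
\tilde g(u):=(u-Pu)-\bar f(Pu),\qquad g:=\Pi\circ\tilde g .
\]
Each partial derivative of $\bar f$ has norm at most two, so $g$ is $(1+2\sqrt m)$-Lipschitz.

Labels never point out of the box. Hence the vectors $u-Pu$ and $-\bar f(Pu)$ never have opposite signs in any coordinate. This gives $\norm{\tilde g(u)}\ge\norm{\bar f(Pu)}$ and $\ip{\tilde g(u)}{u-Pu}\ge0$. The box contains the origin, so $\ip{u-Pu}{Pu}\ge0$. It follows that
\[
\ip{\tilde g(u)}{u}\ge-\ip{\bar f(Pu)}{Pu}\ge-\sqrt mH ,
\]
and $g$ is admissible.

No two vertices of a grid cell have opposite nonzero labels. If none has label zero, then $\norm{\bar f}_1=1$ throughout the cell. Thus $\norm{g(u)}<1/\sqrt m$ implies that a cell containing $Pu$ has a vertex with label zero.

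One evaluation of $g$ needs $2^m$ labels. Suppose that $q$ evaluations suffice for success probability $1/4$. Check the output cell, and repeat until a zero is found. This takes at most $4\cdot2^m(q+1)$ queries in expectation. Fact~\ref{fact:grid}(ii) completes the proof.

\textit{Theorem~\ref{thm:low}.} Take $k=2$, $m=d-2$, $H=\lceil R^{2/(d-1)}\rceil$, $K=\sqrt mH$ and $r=\infty$. Rescale so that $L=5+2\sqrt m$ and $\eps=1/(2\sqrt m)$. Then $D$ and $\sigma^2$ are constant multiples of $R$ and $S$. For large $R$, we have $D\ge10K$. Fix $g$ from Lemma~\ref{le:grid}.

Write $F_z=[F_z^y;F_z^u]$ and use the samples
\[
F_z(x,\xi)=[F^y_z(x)+Z;\ BF_z^u(x)/p].
\]
Here $Z\sim\mathcal N(0,\sigma^2I_2/4)$, and $B$ is an independent Bernoulli variable with mean $p=1/(1+\sigma^2/2)$. Since $\norm{F_z^u}\le1$, Assumption~\ref{as:noise} holds. Call an evaluation \emph{revealing} if $B=1$.

Suppose that a fresh-sample algorithm solves all instances with $n$ evaluations, and put $\nu=n/\sigma^2$. The expected number of revealing evaluations is $pn\le2\nu$. We compare three laws of the transcript, which includes the seed, the variables $B$ and the output. Under $\Pb_z$ the operator is $F_z$. Under $\Pb'_z$ it is $[b(y-z);g(u)]$. Under $\Pb_0$ it is $[0;g(u)]$.

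Let $z$ be uniform on the disk of radius $D$. We have $\norm{b(w)}^2\le4K^2/\max\{K,\norm w\}^2$, and this bound is radially nonincreasing. Its average over a disk is therefore largest when the disk is centered at the origin. So, for every $y$,
\[
\Ex_z\norm{b(y-z)}^2\le V:=\frac{4K^2}{D^2}\Big(1+2\ln\frac DK\Big).
\]
The laws $\Pb_0$ and $\Pb'_z$ differ only in the means of the Gaussian answers. The chain rule gives
\[
\Ex_z\,\mathrm{KL}(\Pb_0\Vert\Pb_z')=\frac2{\sigma^2}\sum_{t=1}^n\Ex_0\Ex_z\norm{b(y_t-z)}^2\le2\nu V .
\]
Assume that $\nu V\le1/144$. By Pinsker's and Jensen's inequalities, the average total variation distance between these laws is at most $1/12$.

Let $\mathcal E_z$ be the event that all revealing queries and the output satisfy $\norm{y-z}\ge2K$. The laws $\Pb_z$ and $\Pb'_z$ agree on $\mathcal E_z$. Also,
\[
\Ex_z\Pb_0(\mathcal E_z^c)\le(2\nu+1)\frac{4K^2}{D^2}\le\frac1{72}+\frac1{25}<\frac1{12}.
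\]
Let $\mathcal G$ be the event that the output has $\norm{g(u)}\le\eps$. On $\mathcal E_z\setminus\mathcal G$, the algorithm fails to solve $F_z$. Hence
\[
\frac13\ge\Ex_z\Pb'_z(\mathcal E_z\setminus\mathcal G)\ge1-\Pb_0(\mathcal G)-\frac1{12}-\frac1{12},
\]
so $\Pb_0(\mathcal G)\ge1/2$.

A run under $\Pb_0$ evaluates $g$ only at revealing queries. Their number exceeds $8\nu$ with probability at most $1/4$. Stopping at that limit gives an algorithm that succeeds on every $g$ with probability at least $1/4$. Lemma~\ref{le:grid} then forces $8\nu>c_mH^{d-3}$.

In all cases, therefore,
\[
n\ge\sigma^2\min\Big\{\frac{c_mH^{d-3}}8,\ \frac1{144V}\Big\}.
\]
Both $H^{d-3}$ and $D^2/K^2$ have order $R^\kappa$. This proves the theorem.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:up}}\label{ap:up}

First suppose that every estimate has its stated accuracy. Let $x^*$ be the point in Assumption~\ref{as:minty}. Any returned point has passed the test, so it has residual at most one. We show that $\textsc{Search}(x_0,R)$ returns a point whenever $\norm{x^*-x_0}\le R$. We also bound its cost without that condition.

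\textit{Step 1: The cut.} Put $\theta=1/(2d)$. The set $\{a\in\Bl:\ip{a}{s}\le\theta\}$ is contained in $-\tau s+M\Bl$. Indeed, the function
\[
t\mapsto\frac{(t+\tau)^2}{(1-\tau)^2}+\frac{1-t^2}{\beta^2}
\]
is convex and equals one at $t=-1$ and at $t=\theta$. Hence \eqref{eq:cut} keeps $x^*$ in the ellipsoid provided that
\begin{equation}\label{eq:valid}
\ip{v}{x^*-c}\le\theta\norm{Av}.
\end{equation}
Each cut multiplies the volume by $(1-\tau)\beta^{d-1}\le e^{-1/(8d+8)}$.

Every vector $v$ used by the algorithm lies in $U$. So $U$ and $U^\perp$ are invariant under both $A$ and $M$. After the cut, the eigenvalues on $U$ are at least $(1-\tau)K$, and those on $U^\perp$ are multiplied by $\beta>1$. Thus all eigenvalues stay above $K/2$. The loop therefore makes $O(\log R)$ cuts, whether or not the ellipsoid contains $x^*$.

\textit{Step 2: The thin search.} Its labels never leave the grid. Neighboring grid points are at distance at most $\eta$. Opposite labels at two neighbors would force a component of $F$ to differ by more than $2\eta-\eta=\eta$. This contradicts Lipschitz continuity. The stored labels, completed by exact evaluations at unqueried points, thus form a Brouwer labeling.

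When the thin search is called, $a_2>K$, so $m\le d-2$. It finds a zero label at cost $O(K^{d-3})$. Write $F_i=\ip{F(x)}{w_i}$ at the returned point. For each $i$,
\begin{equation}\label{eq:thin}
|F_i|\le2\eta,\quad\text{or}\quad|u_i|=2K\ \text{and}\ F_iu_i<0 .
\end{equation}

\textit{Step 3: Validity of the cuts.} Suppose that $\norm{x^*-x_0}\le R$ and $x^*\in c+A\Bl$. If $a_1\ge2dR$, then $\ip{v}{x^*-c}\le R\le\theta a_1$, which is \eqref{eq:valid}.

Otherwise, suppose that the point $x$ from the thin search fails the test. Then $\norm{F(x)}>1/2$. Let $f$ be the projection of $F(x)$ onto $U$, and let $T$ be the sum of those $|F_i|$ that exceed $2\eta$. The thin coordinates $u_i^*$ of $x^*-c$ satisfy $|u_i^*|\le K$. The Minty condition and \eqref{eq:thin} give
\begin{equation}\label{eq:key}
\ip{f}{x^*-c}\le\sum_iF_i(u_i-u_i^*)\le6d\eta K-KT .
\end{equation}
The left side is at least $-\norm{Af}$, so $KT\le\norm{Af}+6d\eta K$. Also $K\norm f\le\norm{Af}$. Combining these with $1/2<\norm f+T+2d\eta$ yields
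\[
K/2<2\norm{Af}+8d\eta K,\qquad\text{so}\qquad\norm{Af}>K/8 .
\]
Since $a_1<2dR$, the accurate estimate satisfies $\norm{A(v-f)}\le d\eta K$. Thus $\norm{Av}\ge K/16$, and in particular $v\ne0$. By \eqref{eq:key},
\[
\ip{v}{x^*-c}\le7d\eta K\le\frac{K}{32d}\le\theta\norm{Av}.
\]
So every cut keeps $x^*$.

\textit{Step 4: Recursion.} When the loop ends, $a_1<2dR$ and $a_2\le K$. The ellipsoid lies within distance $K$ of its longest axis. Centers spaced at most $2K$ apart along that axis give the required cover, and one of its balls contains $x^*$.

For $R>64$, we have $2K\le2\sqrt R\le R^{2/3}$, so the recursion terminates. In the base case, a net point within distance $1/2$ of $x^*$ passes the test. By induction, the algorithm returns a point.

\textit{Step 5: Cost.} Each pass through the loop costs $O(K^{d-3}+R^2/K^2)=O(R^\kappa)$. The worst-case cost $W(R)$ is therefore bounded for $R\le64$, and otherwise satisfies
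\[
W(R)\le CR^\kappa\ln R+C\frac RK\,W(2K).
\]
Because $1\le\kappa<2$ and $K\le R$,
\[
\frac RK(2K)^\kappa\le4RK^{\kappa-1}\le4R^\kappa .
\]
Also $\ln(2K)\le\frac23\ln R$. Choose $j\ge1$ with $4C(2/3)^j\le1/2$. Induction then gives
\[
W(R)\le\bar W:=C'R^\kappa(\ln R)^j\qquad(R\ge2),
\]
for a constant $C'\ge2C$ large enough to cover the base case.

\textit{Step 6: Sampling.} To obtain accuracy $\delta$, form independent means of $\lceil4dS/\delta^2\rceil$ fresh samples. By Chebyshev's inequality, each coordinate of such a mean has error above $\delta/\sqrt d$ with probability at most $1/4$. The coordinatewise median of $O(\log(d/\alpha))$ means then has accuracy $\delta$ with probability at least $1-\alpha$.

Take $\alpha=1/(3\bar W)$, and halt if the accumulated cost would exceed $\bar W$. Each estimate costs at least one, so at most $\bar W$ estimates are made. All of them are accurate with probability at least $2/3$. The total number of samples is $O(S\bar W\log\bar W)$, which proves the theorem.\hfill$\square$

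\end{document}
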